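\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\odds}{\operatorname{odds}}
\newcommand{\TM}{\texttt{ThresholdMonitor}}

\title{The Sparse Vector Technique, Revisited: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithm \TM{} [Kaplan, Mansour, and Stemmer, COLT 2021] is a version of the sparse vector technique that never halts. It retires each record once that record's contributions to the positive answers add up to $k$.

We give a one-page proof of its privacy. Earlier proofs use a tail bound to control the hidden cost of the negative answers, and a composition theorem to obtain a loss of order $\sqrt{k}$. Ours needs neither. We compare the executions on two neighboring databases with a third, fictitious execution. In this comparison a negative answer is free, by the AM--GM inequality, and a positive answer has a second-order cost, by Bernoulli's inequality. Both privacy theorems of Kaplan et al.\ follow, for the unmodified algorithm and with better parameters.
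\end{abstract}

\section{Introduction}

Differential privacy asks that the output distribution of an algorithm change very little when one record is added to its input or removed from it. Two databases related in this way are called \emph{neighboring}.

\begin{definition}[\cite{DMNS06}]\label{def:dp}
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if the inequality
$$\Pr[\mathcal A(S)\in F]\le e^{\eps}\Pr[\mathcal A(S')\in F]+\delta$$
holds for all neighboring $S,S'$ and all events $F$.
\end{definition}

\paragraph{The sparse vector technique.}
An analyst adaptively submits queries $f_i:X\to[0,1]$, and wants to learn for each of them whether $f_i(S)=\sum_{x\in S}f_i(x)$ is roughly above a threshold $t$ (answer $\top$) or roughly below it (answer $\bot$). Dwork et al.~\cite{DNRRV09} showed how to do this at a privacy cost that depends only on the number of $\top$ answers. Kaplan, Mansour, and Stemmer~\cite{KMS21} replaced this global count by a count for each record. Their algorithm, \TM{}, compares a noisy value of $f_i(S)$ with $t$. On a $\top$ answer it charges $f_i(x)$ to each record $x$, and discards the records whose total charge has reached $k$ (see Section~\ref{sec:main} for the full description). Their main result is the following.

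\begin{theorem}[{\cite[Theorems 3.2 and 3.8]{KMS21}}]\label{thm:kms}
With parameters $\eps,\delta$ and $k\ge1$, algorithm \TM{} is
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=3pt]
\item $\left(\frac{75(k+1)\eps}{\log(1/\delta)}+25\eps,\;3\delta\right)$-differentially private, and
\item $\left(O(\sqrt{k}\,\eps+k\eps^2),\;3k\delta\right)$-differentially private.
\end{enumerate}
\end{theorem}

The range of the parameters is left implicit in~\cite{KMS21}. The proof there uses $\frac1\eps\log\frac1\delta\ge2$, and we work under the same condition. Appendix~\ref{app:range} shows that some condition is necessary, and extends our proof of Theorem~\ref{thm:kms} to all $\eps\le1$.

\subsection{Our contributions}

We give a short, self-contained proof of Theorem~\ref{thm:kms}. It improves (a) and (b), respectively, to
$$
\left(\frac{(k+1)\eps}{3\log\frac1\delta}+\eps,\;\;\delta\right)
\qquad\text{and}\qquad
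\left(\eps+\frac{4\eps}{3}\sqrt{\frac{k+1}{\log\frac1\delta}}+\frac{(k+1)\eps^2}{3\log^2\frac1\delta},\;\;\delta\right).
$$

Here is the idea. Let $P$ and $Q$ be the distributions of the answer vector on two neighboring databases. To prove $(\xi,\delta)$-privacy, it suffices to exhibit \emph{some} probability distribution $R$ such that
$$P(\vec a)\le e^{\xi}\,Q(\vec a)+\delta\,R(\vec a)\qquad\text{for every answer vector }\vec a.$$
We build $R$ one round at a time. If passing from $P$ to $Q$ multiplies the odds of $\top$ in the current round by $1+z$, then passing from $P$ to $R$ multiplies them by $1-\lambda z$. So $R$ is a fictitious execution in which the differing record pushes the odds the opposite way, $\lambda$ times as hard. We then compare $P^{\lambda+1}$ with $Q^\lambda R$, factor by factor.

\medskip\noindent
\textbf{First challenge.} \emph{Every $\bot$ answer may leak information, and there is no bound on their number.}

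\smallskip\noindent
\textbf{Resolution.} The reciprocal of the probability of $\bot$ is one plus the odds. Its value under $P$ is therefore a weighted average of its values under $Q$ and $R$. By AM--GM, a $\bot$ answer contributes no more to $P^{\lambda+1}$ than to $Q^\lambda R$, so these answers never have to be counted.

\medskip\noindent
\textbf{Second challenge.} \emph{The cost of the $\top$ answers should grow like $\sqrt k$.}

\smallskip\noindent
\textbf{Resolution.} The same comparison for a $\top$ answer loses only the factor $(1+z)^\lambda(1-\lambda z)\ge1-\lambda^2z^2$. The first-order terms cancel, and this cancellation does the job of advanced composition.

\subsection{Related work}

The analysis of Kaplan et al.~\cite{KMS21} builds on that of Hardt and Rothblum~\cite{HR10}. It conditions on one of two noise sequences, sorts the rounds into five classes, and controls two of the classes through tail bounds, one of them adapted from Gupta et al.~\cite{GLMRT10}. The two directions of the privacy inequality are argued separately. Part (b) additionally needs a division into epochs and the advanced composition theorem~\cite{DRV10}.

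The closest earlier work, and the simplest earlier analysis we know of, is the target-charging technique of Cohen and Lyu~\cite{CL23}. It gives a $\sqrt{k}$-type bound for a variant of \TM{} with $\{0,1\}$-valued queries and a single Laplace noise (see also~\cite[Theorem 2.1]{CSS25}). The proof decomposes each test into a mixture of a data-independent part and a private part, simulates the interaction using these mixtures, bounds the number of private draws by a Chernoff bound, and applies a composition theorem while accounting for the failure event. Liu et al.~\cite{Liu26} recently replaced the simulation by a stochastic domination argument, again followed by a tail bound and composition. These frameworks cover general mechanisms and targets, which we do not attempt. For \TM{}, our Lemma~\ref{lem:key} replaces all of these steps. It also handles fractional contributions at no extra effort, whereas both frameworks count hits among tests that share one privacy parameter.

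Several of our ingredients are known. Summing $P^{\lambda+1}/Q^\lambda$ gives a moment of the likelihood ratio, and bounding such moments round by round and then optimizing $\lambda$ is the method of R\'enyi and concentrated differential privacy~\cite{Abadi16,BS16,Mir17,BDRS18}. Feldman and Zrnic~\cite{FZ21} used it for per-record budgets that are charged whatever the answer, and Zhu and Wang~\cite{ZW20} used it for the sparse vector technique with a noisy threshold. R\'enyi bounds whose charge depends on the output appear in Ghazi et al.~\cite{Ghazi25}, and Lemma~\ref{lem:key} can be read as a bound of that kind. Liu and Talwar~\cite{LT19} used the low sensitivity of the log-odds of a private test. To our knowledge, what is new here is the choice of $R$ and the resulting proof that $\bot$ answers are free.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Databases are finite multisets over a domain $X$, and logarithms are natural. For a distribution $p$ on $\{\bot,\top\}$ with full support, let $\odds(p)=p(\top)/p(\bot)$. Every positive number is the odds of exactly one such distribution, and
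\begin{equation}\label{eq:odds}
\frac1{p(\bot)}=1+\odds(p),\qquad\qquad p(\top)=\odds(p)\cdot p(\bot).
\end{equation}

\paragraph{The Laplace distribution.}
The distribution $\Lap(\sigma)$ has density $\frac1{2\sigma}e^{-|w|/\sigma}$. Shifting it by $\gamma$ changes the density, and hence the probability of any event, by a factor between $e^{-|\gamma|/\sigma}$ and $e^{|\gamma|/\sigma}$.

\paragraph{Interactive mechanisms.}
An interactive mechanism is differentially private if, for every adversary that chooses the queries, the transcript satisfies Definition~\ref{def:dp}. As usual, it suffices to treat deterministic adversaries that ask exactly $m$ queries, for every finite $m$. Indeed, we may average over the adversary's coins, and pad an interaction that ends early with dummy queries whose answers are discarded. The inequality then extends to infinite transcripts by the monotone class theorem, since it is preserved under monotone limits of events. For a deterministic adversary, the transcript is a function of the answer vector $\vec a\in\{\bot,\top\}^m$.

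\section{Algorithm \texttt{ThresholdMonitor} and a Short Analysis}\label{sec:main}

The algorithm of~\cite{KMS21} is as follows.

\begin{center}
\fbox{\parbox{.93\textwidth}{
\textbf{Algorithm \TM}\\[0.3em]
\textbf{Input:} Database $S$, parameters $\eps,\delta,k$, threshold $t$, and adaptive queries $f_i:X\to[0,1]$.
\begin{enumerate}[topsep=3pt,itemsep=1pt]
\item Set $b=\frac1\eps\log\frac1\delta$ and $\Delta=b\log b$. Set $c(x)=0$ for all $x\in X$.
\item On query $f_i$:
\begin{enumerate}[topsep=0pt,itemsep=1pt]
\item Draw fresh independent noises $w_i\sim\Lap(10\Delta)$ and $v_i\sim\Lap(b)$.
\item If $f_i(S)+w_i+\min\{v_i,\Delta\}<t$, answer $a_i=\bot$.
\item Otherwise answer $a_i=\top$, add $f_i(x)$ to $c(x)$ for all $x\in X$, and remove from $S$ all elements $x$ with $c(x)\ge k$.
\end{enumerate}
\end{enumerate}
}}
\end{center}

\begin{theorem}\label{thm:main}
Suppose that $b\ge2$. For every $\lambda\in[1,b]$, algorithm \TM{} is $(\xi,\delta)$-differentially private, where
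$$\xi=\frac{\lambda(k+1)}{3b^2}+\frac{\log(1/\delta)}{\lambda}.$$
In particular, $\lambda=b$ gives $\xi=\frac{(k+1)\eps}{3\log(1/\delta)}+\eps$, which implies Theorem~\ref{thm:kms}(a).
\end{theorem}

The proof uses one lemma about three coins. We state it now and prove it right after the theorem.

\begin{lemma}\label{lem:key}
Let $\lambda\ge1$ and $|\lambda z|<1$. Let $p,q,r$ be distributions on $\{\bot,\top\}$ with full support such that $\odds(q)=(1+z)\odds(p)$ and $\odds(r)=(1-\lambda z)\odds(p)$. Then
$$
p(\bot)^{\lambda+1}\le q(\bot)^\lambda\, r(\bot)
\qquad\text{and}\qquad
p(\top)^{\lambda+1}\le\frac{q(\top)^\lambda\, r(\top)}{1-\lambda^2z^2}.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a deterministic adversary that asks $m$ queries, and neighboring databases $S,S'$. Let $x'$ be the extra record, which may belong to either of them.

A history $h=a_{<i}=(a_1,\dots,a_{i-1})$ determines the query $f_i$, all the counters, and which elements of $X$ have been removed, regardless of the input. So after $h$ the values of $f_i$ on the two current databases differ by $\gamma_h$, where $\gamma_h=f_i(x')$ if $x'$ has not been removed and $\gamma_h=0$ otherwise. Until $x'$ is removed, each $\top$ raises $c(x')$ by $\gamma_h\le1$, and $x'$ is removed as soon as $c(x')\ge k$. Hence
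\begin{equation}\label{eq:budget}
\sum_{i:\,a_i=\top}\gamma_{a_{<i}}\le k+1\qquad\text{for every }\vec a\in\{\bot,\top\}^m.
\end{equation}

Let $p_h$ and $q_h$ be the distributions of the answer that follows $h$ on inputs $S$ and $S'$. Because of the independent noise $w_i\sim\Lap(10\Delta)$, they have full support, and the probabilities they give to each answer are within a factor $e^{\gamma_h/(10\Delta)}$ of each other. Write $\odds(q_h)=(1+z_h)\odds(p_h)$, so that $|\log(1+z_h)|\le\gamma_h/(5\Delta)$. As $5\Delta\ge 5b\log 2\ge3b$, and $e^y-1\le\frac32y$ for $y\in[0,\frac13]$, we get
$$|z_h|\le e^{\gamma_h/(3b)}-1\le\frac{\gamma_h}{2b}.$$
In particular $|\lambda z_h|\le\frac12$, and so
\begin{equation}\label{eq:top}
\frac1{1-\lambda^2z_h^2}\le1+\frac43\lambda^2z_h^2\le\exp\left(\frac{\lambda^2\gamma_h^2}{3b^2}\right)\le\exp\left(\frac{\lambda^2\gamma_h}{3b^2}\right).
\end{equation}

Let $r_h$ be the distribution with $\odds(r_h)=(1-\lambda z_h)\odds(p_h)$, and set
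$$
P(\vec a)=\prod_{i=1}^m p_{a_{<i}}(a_i),\qquad
Q(\vec a)=\prod_{i=1}^m q_{a_{<i}}(a_i),\qquad
R(\vec a)=\prod_{i=1}^m r_{a_{<i}}(a_i).
$$
Then $P$ and $Q$ are the distributions of the answer vector on $S$ and on $S'$. Also $R$ is a probability distribution, sampled by drawing each $a_i$ in turn from $r_{a_{<i}}$. Apply Lemma~\ref{lem:key} in each round and multiply. By (\ref{eq:top}), (\ref{eq:budget}), and the definition of $\xi$, every $\vec a$ satisfies
$$
P(\vec a)^{\lambda+1}\;\le\;\exp\left(\frac{\lambda^2(k+1)}{3b^2}\right)Q(\vec a)^\lambda R(\vec a)\;=\;\left(e^{\xi}Q(\vec a)\right)^{\lambda}\cdot\delta R(\vec a).
$$
Therefore $P(\vec a)\le\max\{e^\xi Q(\vec a),\,\delta R(\vec a)\}$. Summing over the vectors $\vec a$ in any event $F$ gives
$$P(F)\le e^\xi Q(F)+\delta R(F)\le e^\xi Q(F)+\delta,$$
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By assumption, $\lambda\odds(q)+\odds(r)=(\lambda+1)\odds(p)$. So (\ref{eq:odds}) and the weighted AM--GM inequality give
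$$
\frac1{p(\bot)}=\frac{\lambda}{\lambda+1}\cdot\frac1{q(\bot)}+\frac1{\lambda+1}\cdot\frac1{r(\bot)}
\ge\left(\frac1{q(\bot)^\lambda\, r(\bot)}\right)^{1/(\lambda+1)},
$$
which is the first claim. By (\ref{eq:odds}) and the first claim,
\begin{equation}\label{eq:exact}
\frac{q(\top)^\lambda\, r(\top)}{p(\top)^{\lambda+1}}
=(1+z)^\lambda(1-\lambda z)\cdot\frac{q(\bot)^\lambda\, r(\bot)}{p(\bot)^{\lambda+1}}
\ge(1+z)^\lambda(1-\lambda z).
\end{equation}
The second claim follows from Bernoulli's inequality, $(1+z)^\lambda\ge1+\lambda z$.
\end{proof}

\begin{remark}
The proof does not use the distribution of the second noise $\min\{v_i,\Delta\}$, so this noise can be dropped, as in the variant of~\cite{CL23}. By (\ref{eq:top}), Theorem~\ref{thm:main} also remains true if the counters grow by $f_i(x)^2$ instead of $f_i(x)$.
\end{remark}

\subsection[The square-root bound for k tops]{The square-root bound for $\boldsymbol{k}$ tops}

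The second part of Theorem~\ref{thm:kms} only requires another choice of $\lambda$.

\begin{theorem}\label{thm:sqrt}
Suppose that $b\ge2$, and let $L=\log\frac1\delta$. Algorithm \TM{} is $(\eps_0,\delta)$-differentially private, where
$$\eps_0=\eps+\frac{4\eps}3\sqrt{\frac{k+1}{L}}+\frac{(k+1)\eps^2}{3L^2}.$$
\end{theorem}

\begin{proof}
Let $\mu=b\sqrt{L/(k+1)}$, and let $\lambda$ be the point of $[1,b]$ nearest to $\mu$. Then $\lambda\le1+\mu$ and $\frac1\lambda\le\frac1b+\frac1\mu$. Since $b=L/\eps$, Theorem~\ref{thm:main} holds with
$\xi\le\frac{(1+\mu)(k+1)}{3b^2}+\frac Lb+\frac L\mu=\eps_0$.
\end{proof}

Theorem~\ref{thm:kms}(b) is vacuous for $\delta\ge\frac13$. For $\delta<\frac13$ we have $L>1$, so $\eps_0=O(\sqrt k\,\eps+k\eps^2)$ and it follows from Theorem~\ref{thm:sqrt}.

\appendix

\section{The Range of the Parameters}\label{app:range}

Nothing in Section~\ref{sec:main} depends on this appendix.

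\paragraph{The original proof uses $b\ge2$.}
The proof of~\cite[Claim A.3]{KMS21} uses the bound $\Pr[v_i<-\Delta]\le\frac14$. This probability equals $\frac1{2b}$.

\paragraph{Some condition on $b$ is necessary.}
The algorithm is defined only for $b>1$. Fix $k$ and $\delta<\frac16$, and let $b\downarrow1$, so that $\Delta\to0$ while $\eps$ stays bounded. Take $t=\frac12$ and a single query with $f_1(x')=1$. The probability of $\top$ tends to $0$ on the empty database, and to a limit above $\frac12>3\delta$ on $\{x'\}$. So Theorem~\ref{thm:kms}(a) fails when $b$ is close enough to $1$.

\paragraph{Theorem~\ref{thm:kms} holds for all $\eps\le1$.}
We may assume that $\delta<\frac13$, as otherwise there is nothing to prove. Then $b\ge L>\log3$, where $L=\log\frac1\delta$, so the only remaining case is $\log3<b<2$. Here $\Delta>\frac1{10}$, so in the proof of Theorem~\ref{thm:main} we have $|\log(1+z_h)|\le2\gamma_h$, and $|z_h|\le e^{2\gamma_h}-1\le7\gamma_h$ by convexity.

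Run that proof with $\lambda=\frac1{10}$. The first claim of Lemma~\ref{lem:key} and inequality~(\ref{eq:exact}) need only $\lambda>0$ and $\lambda z<1$. So a $\bot$ is still free, and a $\top$ costs a factor of at most
$$(1+z_h)^{-\lambda}(1-\lambda z_h)^{-1}\le e^{\gamma_h/5}\left(1+\tfrac73\gamma_h\right)\le e^{3\gamma_h}.$$
By (\ref{eq:budget}) we get $P^{\lambda+1}\le e^{3(k+1)}Q^\lambda R$, and hence $(\xi,\delta)$-privacy with $\xi=30(k+1)+10L$. Since $b<2$, we have $\xi\le(75(k+1)+25L)/b$, which is the bound in (a). Since $\eps>\frac L2>\frac12$, we also have $\xi\le120(k+1)\eps^2+20\eps$, which gives (b).

\end{document}
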